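# Fewer Shots Need More Dimensions: A Sharp Analysis of the Embedding Dimension in Few-Shot Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot classifiers such as Prototypical Networks embed their inputs in $\mathbb R^d$ and build a linear classifier from $k$ labeled examples (shots) per class. We ask how accurate the best $d$-dimensional embedding can be when it may be any measurable function. For Gaussian classes with Gaussian means, we show that the smallest error has an explicit exponent $E(d,k)$, up to terms that are negligible when $E\gg\log d$. Near chance level, the best accuracy exceeds $1/2$ by $\Theta(\sqrt E)$. A linear projection onto the $d$ leading discriminant directions attains both rates, so no nonlinear network improves on them. In particular, the dimension needed for a given accuracy decreases with the number of shots: with weak features, one-shot classification needs $k$ times as many dimensions as $k$-shot classification. The main proof combines the centerpoint theorem with Gromov's waist inequality.

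## 1 Introduction

Few-shot classification aims to recognize new classes from a small number of examples. A common approach is to learn an embedding on many earlier classes and to fit a simple classifier, called the head, on top of it for each new task. In Prototypical Networks, or ProtoNets (Snell et al., 2017), the head assigns a query to the class with the nearest mean embedding.

Cao et al. (2020) connected the shot number $k$ to the intrinsic dimension $d$ of the embedding, that is, the dimension of the subspace containing the embedded data. From a VC bound they argued that a larger $d$ calls for more shots, and they hypothesized that good low-shot embeddings have fewer dimensions. They also proposed Embedding Space Transformation (EST), a linear map that reduces the features to $d$ dimensions.

Their accuracy bound concerns one given embedding. It leaves a natural question: **what is the best $k$-shot accuracy that $d$ dimensions allow, and can a nonlinear transformation do better than a linear one?** Counting bits does not answer it, because a single real coordinate can encode the whole input.

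We make three contributions:

- Our main result (Theorem 4) is a lower bound on the error of every $d$-dimensional embedding with every linear head. It holds for all covariance spectra and shot numbers and does not depend on the input dimension.
- We use the VC bound with the roles of query and support exchanged to obtain a second bound, which is tight up to a constant factor near chance level (Theorem 5).
- We show that a whitened and rescaled EST matches these bounds (Theorem 6). The match in the exponent is asymptotically exact with shrunken prototypes and within a factor $1+1/(2k)$ with plain prototypes. This determines how dimensions trade against shots (Section 4).

## 2 Background

### 2.1 Problem setup

Let $x\in\mathbb R^D$ be the features to be reduced. As in Cao et al. (2020), class $c$ has distribution $\mathcal N(\mu_c,\Sigma_w)$ with a shared covariance. We add the assumption that class means are drawn independently from $\mathcal N(\mu,\Sigma)$, which gives the model of probabilistic linear discriminant analysis (PLDA; Ioffe, 2006). Both covariances are positive definite. After an affine change of coordinates,
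$$\mu=0,\qquad \Sigma_w=I,\qquad \Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_D),\qquad \lambda_1\ge\dots\ge\lambda_D>0 .$$

An episode draws two classes $a,b$ and a support set $S=(S_a,S_b)$ with $k$ samples from each. The query $x$ is a fresh sample from $a$ or $b$ with equal probability. Appendix A.2 treats $N$ classes.

### 2.2 Prototypical Networks and linear heads

Fix $1\le d\le D$. A *$d$-dimensional classifier* consists of a Borel embedding $\phi:\mathbb R^D\to\mathbb R^d$ and Borel functions $w(S)\in\mathbb R^d$, $w_0(S)\in\mathbb R$. It computes
$$\alpha(x,S)=\langle w(S),\phi(x)\rangle+w_0(S)$$
and predicts $a$ with probability $H(\alpha)$, where $H(t)=\frac12(\mathbf 1[t>0]+\mathbf 1[t\ge0])$.

A ProtoNet is the special case
$$\alpha=\|\phi(x)-z_b\|^2-\|\phi(x)-z_a\|^2,\qquad z_c=\tfrac1k\textstyle\sum_{x'\in S_c}\phi(x').$$
The definition also covers ridge, logistic and linear SVM heads, heads that read the raw support set, and wider embeddings whose values lie in a $d$-dimensional affine subspace.

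Let $\varepsilon_{\rm lin}(d,k)$ be the infimum of the error probability over all $d$-dimensional classifiers, and $\varepsilon_{\rm pro}(d,k)\ge\varepsilon_{\rm lin}(d,k)$ the infimum over ProtoNets. The classifier may depend on $k$ and on the distribution, so our lower bounds apply after any amount of meta-training.

## 3 Proposed analysis

We begin with two limits on arbitrary embeddings and then construct linear maps that meet them.

### 3.1 Relating $d$ and $k$ to a lower bound on the error

**Definitions:** Let $\Phi$ be the standard normal distribution function, and set
$$\theta_i=\frac{k\lambda_i^2}{2\,(1+(k+1)\lambda_i)},\qquad E=E(d,k)=\frac12\sum_{i=1}^d\log(1+\theta_i).\tag{1}$$
Write $\|y\|_\theta^2=\sum_{i=1}^D\theta_iy_i^2$, and let $\mathrm{dist}_\theta$ be the associated distance.

*Remark.* The number $\theta_i$ is the signal-to-noise ratio of coordinate $i$ at $k$ shots. It increases with $\lambda_i$, so $\theta_1\ge\dots\ge\theta_D>0$. It also increases with $k$, towards $\lambda_i/2$.

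We use two published results.

**Proposition 1** (centerpoint theorem; Rado, 1946). *For every Borel probability measure on $\mathbb R^m$ there is a point such that each closed halfspace containing it has measure at least $1/(m+1)$.*

**Proposition 2** (waist inequality for odd maps; Akopyan & Karasev, 2018, Theorem 4.2, after Gromov, 2003). *Let $f:\mathbb R^D\to\mathbb R^d$ be odd and continuous, and let $u\sim\mathcal N(0,I_D)$. For every $t>0$,*
$$\Pr\big(\mathrm{dist}(u,f^{-1}(0))\le t\big)\ \ge\ \Pr\big(u_1^2+\dots+u_d^2\le t^2\big).$$

Three lemmas prepare the main theorem. Lemma 1 puts an episode in a symmetric form. Lemma 2 selects approximate centerpoints continuously, and Lemma 3 adapts the waist inequality to an arbitrary spectrum.

**Lemma 1.** *Suppose the query comes from class $a$. Let $\bar a,\bar b\in\mathbb R^D$ be the means of $S_a,S_b$, and let $\xi=(\xi_a,\xi_b)$ collect the deviations of the support points from these means. Put*
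$$v=\frac{\bar a+\bar b}2,\qquad s_i=\frac{\bar a_i-\bar b_i}{\sqrt{2(\lambda_i+1/k)}} .$$
*There is a vector $u\sim\mathcal N(0,I_D)$ such that $x$ is a function of $(u,v)$, the three variables $(u,s)$, $v$, $\xi$ are independent, and*
$$s_i=\frac{\sqrt{\theta_i}\,u_i+g_i'}{\sqrt{1+\theta_i}},\qquad g'\sim\mathcal N(0,I_D)\text{ independent of }u.\tag{2}$$

**Lemma 2.** *Let $(\nu_u)_{u\in\mathbb R^D}$ be Borel probability measures on $\mathbb R^m$, continuous in $u$ in total variation, with $\nu_{-u}(A)=\nu_u(-A)$ for all Borel $A$. There is an odd continuous map $c:\mathbb R^D\to\mathbb R^m$ such that each closed halfspace containing $c(u)$ has $\nu_u$-measure at least $1/(m+2)$.*

**Lemma 3.** *Let $Z$ be the zero set of an odd continuous map $\mathbb R^D\to\mathbb R^d$, and let $u\sim\mathcal N(0,I_D)$. For any $\theta_1\ge\dots\ge\theta_D>0$,*
$$\mathbb E\exp\big(-\tfrac12\mathrm{dist}_\theta(u,Z)^2\big)\ \ge\ \prod_{i=1}^d(1+\theta_i)^{-1/2}.$$

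Appendix A.1 proves the three lemmas.

**Theorem 4.** *Every $d$-dimensional classifier has error*
$$\varepsilon\ \ge\ \frac1{11}\exp\Big(-\big(\sqrt E+\sqrt{\log(d+3)}+1\big)^2\Big).$$

*Proof.* The plan is to find a large set of queries at which no value of the embedding works well, and then to show that other queries are often close to this set.

*Step 1: symmetrization.* Let $(x,S)$ be an episode whose query comes from $a$, and let $S'=(S_b,S_a)$. Then $(x,S')$ has the law of an episode whose query comes from $b$. Hence
$$2\varepsilon=1-\mathbb E\big[H(\alpha(x,S))-H(\alpha(x,S'))\big].\tag{3}$$
Since $H$ is nondecreasing with values in $[0,1]$,
$$2\varepsilon\ge\Pr\big(\alpha(x,S)\le\alpha(x,S')\big).\tag{4}$$
We fix the value of $v$ in Lemma 1 and bound this probability conditionally. Now $x=x(u)$, and $S$ is determined by $(s,\xi_a,\xi_b)$. Exchanging $S$ with $S'$ replaces this triple by $(-s,\xi_b,\xi_a)$.

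*Step 2: the distribution of the head.* Let $\nu_u$ be the law, given $u$ and defined through (2), of
$$\psi=\big(w(S)-w(S'),\ w_0(S)-w_0(S')\big)\in\mathbb R^{d+1}.$$
The probability in (4) equals $\mathbb E\,\nu_u(L_u)$, where $L_u$ is the closed halfspace
$$L_u=\{(p,p_0):\langle p,\phi(x(u))\rangle+p_0\le0\}.$$

The exchange of $S$ and $S'$ negates $\psi$. By (2), and because $\xi_a,\xi_b$ are i.i.d., it also carries the law of $(s,\xi)$ given $u$ to its law given $-u$. Therefore $\nu_{-u}(A)=\nu_u(-A)$.

By (2), the laws of $s$ at two parameter values $u$ and $z$ are Gaussians with the same covariance, at Mahalanobis distance $\|u-z\|_\theta$. The law of $\xi$ does not depend on the parameter. Thus $\nu_u$ is continuous in total variation, and the Neyman–Pearson lemma gives, for every Borel $A$ and real $q$,
$$\nu_z(A)\ge\Phi(-q)\quad\Longrightarrow\quad\nu_u(A)\ge\Phi(-q-\|u-z\|_\theta).\tag{5}$$

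*Step 3: the hard queries.* Apply Lemma 2 with $m=d+1$. Write $c=(f,f_0)$ with $f:\mathbb R^D\to\mathbb R^d$, and define
$$Z=f^{-1}(0),\qquad Z^-=\{z\in Z:f_0(z)\le0\}.$$
Oddness gives $0\in Z^-$ and $Z=Z^-\cup(-Z^-)$.

If $z\in Z^-$, then $c(z)=(0,f_0(z))$ lies in $L_u$ for *every* $u$, whatever $\phi$ is. With $q=\sqrt{2\log(d+3)}$, it follows that
$$\nu_z(L_u)\ge\frac1{d+3}\ge\Phi(-q).$$
Applying (5) and optimizing over $z\in Z^-$ gives
$$\nu_u(L_u)\ge\Phi\big(-q-\mathrm{dist}_\theta(u,Z^-)\big).$$
Let $T=\mathrm{dist}_\theta(u,Z)$. It is the smaller of $\mathrm{dist}_\theta(u,Z^-)$ and $\mathrm{dist}_\theta(-u,Z^-)$, and these have the same law. Hence
$$\mathbb E\,\nu_u(L_u)\ge\tfrac12\,\mathbb E\,\Phi(-q-T).\tag{6}$$

*Step 4: the waist inequality.* Put $Y=T/\sqrt2$ and $B=\sqrt{\log(d+3)}+1$. Lemma 3 gives $\mathbb E e^{-Y^2}\ge e^{-E}$. For $y\ge0$, integrating the normal density over $[y,y+1]$ shows that $\Phi(-y)\ge(2\pi)^{-1/2}e^{-(y+1)^2/2}$. For any $\eta>0$ we therefore have
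$$\sqrt{2\pi}\;\mathbb E\,\Phi(-q-T)\ \ge\ \mathbb E e^{-(Y+B)^2}\ \ge\ e^{-(1+1/\eta)B^2}\,\mathbb E e^{-(1+\eta)Y^2}\ \ge\ e^{-(1+1/\eta)B^2-(1+\eta)E},$$
where the last step is Jensen's inequality. At $\eta=B/\sqrt E$ the right side is $e^{-(\sqrt E+B)^2}$. This bound does not depend on $v$. Combining it with (4), (6) and $4\sqrt{2\pi}<11$ proves the theorem. ∎

Three features of Theorem 4 deserve comment.

1. Neither $D$ nor $\lambda_{d+1},\dots,\lambda_D$ appears. The remaining coordinates may be informative enough to bring the Bayes error arbitrarily close to zero, yet the bound is unchanged.
2. The argument is topological but needs no continuity of $\phi$ or of the head. The Gaussian noise in (2) supplies the continuity.
3. Some restriction on the head is necessary. There is a Borel injection $\mathbb R^D\to\mathbb R$, so an unrestricted head reaches the Bayes error with $d=1$.

### 3.2 Bounding the accuracy through VC dimension

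Theorem 4 is weak when $E$ is small. For that regime we use the VC bound, treating the embedded query as the hypothesis and entire support sets as the sample points.

The form we need is the following (Vershynin, 2018, Theorem 8.3.23). For a class of sets of VC dimension at most $m$ and $n$ i.i.d. samples, the expected maximal difference between empirical and true probabilities is at most $C_0\sqrt{m/n}$, where $C_0$ is universal.

**Theorem 5.** *There is a universal constant $C$ such that every $d$-dimensional classifier has accuracy at most $\frac12+C\sqrt E$.*

*Proof.* We may assume $E\le1/2$. Fix $v$ as before. For $y\in\mathbb R^d$ let
$$F_y(s,\xi)=H\big(\langle w(S),y\rangle+w_0(S)\big)-H\big(\langle w(S'),y\rangle+w_0(S')\big).$$
By (3), it suffices to show $\mathbb E_PF_{\phi(x(u))}(s,\xi)=O(\sqrt E)$, where $P$ is the law of $(u,s,\xi)$.

Let $Q$ be the law obtained by replacing $s_1,\dots,s_d$ with fresh standard normal variables. By (2), $\mathrm{KL}(P\|Q)=E$. Since $|F_y|\le1$, Pinsker's inequality shows that passing from $P$ to $Q$ changes the expectation by at most $\sqrt{2E}$.

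Under $Q$, the correlation $r_i$ of $u_i$ and $s_i$ is zero for $i\le d$. For $i>d$,
$$r_i^2=\frac{\theta_i}{1+\theta_i}\le\log(1+\theta_i)\le\frac{2E}d.$$
Let $n=\lfloor d/(2E)\rfloor$, so that $n\ge d/(4E)$ and $nr_i^2\le1$. Take independent copies $(s^j,\xi^j)_{j\le n}$ of $(s,\xi)$ and an independent $g\sim\mathcal N(0,I_D)$, and set
$$u_i=r_i\sum_{j=1}^ns_i^j+\sqrt{1-nr_i^2}\;g_i.$$
Each triple $(u,s^j,\xi^j)$ has law $Q$. Therefore
$$\mathbb E_QF_{\phi(x(u))}(s,\xi)\le\mathbb E\sup_{y\in\mathbb R^d}\frac1n\sum_{j=1}^nF_y(s^j,\xi^j).$$
For fixed $y$, the mean of $F_y$ is zero, because $S$ and $S'$ have the same law given $v$. Moreover, $F_y$ is a combination of four indicators with coefficients $\pm\frac12$. Each indicator ranges over preimages of homogeneous halfspaces in $\mathbb R^{d+1}$, a class of VC dimension at most $d+1$. The right side is thus at most $2C_0\sqrt{(d+1)/n}\le2C_0\sqrt{8E}$. ∎

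### 3.3 Attaining the bounds through a linear transformation

EST keeps the $d$ leading eigenvectors of $\Sigma-\rho\Sigma_w$ for a parameter $\rho$. After whitening, these are the first $d$ coordinate directions for every $\rho$. Define
$$\beta_i=\frac{k\lambda_i}{1+k\lambda_i},\qquad\sigma_i^2=\frac{1+(k+1)\lambda_i}{1+k\lambda_i},\qquad\tilde\sigma_i^2=\sigma_i^2+\frac1{2k(1+k\lambda_i)}.$$
We use the first $d$ coordinates in two ways.

- **Shrunken prototypes.** Take $\phi(x)_i=x_i/\sigma_i$, multiply coordinate $i$ of each prototype by $\beta_i$, and choose the nearer prototype. This is the PLDA rule on $d$ coordinates.
- **Plain prototypes.** Use the ProtoNet with $\phi(x)_i=\sqrt{\beta_i}\,x_i/\tilde\sigma_i$.

**Theorem 6.** *The first classifier has error at most $\frac12e^{-E}$. The second has error at most $\frac12e^{-\frac{2k}{2k+1}E}$ and accuracy at least $\frac12+c_0\min\{1,\sqrt E\}$, for a universal $c_0>0$.*

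The proof is a direct Gaussian computation and appears in Appendix A.1.

## 4 Resulting trade-off between dimensions and shots

Theorems 4, 5 and 6 together answer the question of the introduction.

**Corollary 7.** *Let $\ell=\log(d+3)$. For all $D$, $d$, $k$ and all spectra, with universal implied constants,*
$$E\le\log\frac1{\varepsilon_{\rm lin}}\le E+O\big(\sqrt{E\ell}+\ell\big),\qquad\frac{2k}{2k+1}E\le\log\frac1{\varepsilon_{\rm pro}}\le\log\frac1{\varepsilon_{\rm lin}}.$$
*Both $\frac12-\varepsilon_{\rm lin}$ and $\frac12-\varepsilon_{\rm pro}$ are $\Theta(\min\{1,\sqrt E\})$.*

The trade-off is simplest when every $\lambda_i$ equals $\lambda$, so that every $\theta_i$ equals some $\theta$. Let $d_{\rm lin}(\varepsilon,k)$ be the least $d$ for which a $d$-dimensional classifier has error at most $\varepsilon$, allowing any input dimension $D\ge d$. Define $d_{\rm pro}(\varepsilon,k)$ likewise for ProtoNets.

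**Corollary 8.** *(i) For fixed $\lambda$ and $k$, as $\varepsilon\to0$,*
$$d_{\rm lin}=(1+o(1))\,\frac{2\log(1/\varepsilon)}{\log\Big(1+\dfrac{k\lambda^2}{2(1+(k+1)\lambda)}\Big)},\qquad 1\le\frac{d_{\rm pro}}{d_{\rm lin}}\le1+\frac1{2k}+o(1).$$
*(ii) For fixed $\varepsilon\in(0,\frac12)$, uniformly in $k\ge1$ and $0<\lambda\le1$, both dimensions are*
$$\Theta\Big(\frac1{k\lambda^2}+\frac1\lambda\Big).$$

*Proof.* Here $E=\frac d2\log(1+\theta)$. For (i), Theorem 6 bounds both dimensions from above. In particular $d_{\rm lin}=O(\log(1/\varepsilon))$, so $\log(d_{\rm lin}+3)=o(\log(1/\varepsilon))$. Theorem 4 then forces $E\ge(1-o(1))\log(1/\varepsilon)$ at $d=d_{\rm lin}$.

For (ii), $\theta\le1/2$, so $E=\Theta(d\theta)$. By Theorems 5 and 6, both dimensions are $\Theta(1/\theta)$. Finally, $1/\theta=2(1+\lambda)/(k\lambda^2)+2/\lambda$. ∎

Dimensions and shots are therefore substitutes. While $k\lambda\lesssim1$, the required dimension is inversely proportional to $k$. Beyond that point it reaches a floor of order $1/\lambda$ that no number of shots removes. In the limit of small error, the ratio $d_{\rm lin}(\varepsilon,1)/d_{\rm lin}(\varepsilon,k)$ tends to $k$ as $\lambda\to0$. For $\lambda=0.1$ and $k=5$ it is about $3.7$.

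This direction is opposite to the one suggested by applying the VC bound to the support samples. It does not contradict the measurements of Cao et al. (2020). They count the components that explain 90% of a trained network's variance, which need not be the number required to reach a given accuracy.

## 5 Related work

The closest work falls into three groups.

**Theory of prototype classifiers:** Cao et al. (2020) bound the accuracy of a given embedding by its moments, and Hou & Sato (2022) remove their Gaussian assumption. Sorscher et al. (2022) predict few-shot error from the geometry of a given representation, and they already observe that high-dimensional classes can help. These works evaluate a fixed representation, whereas Theorems 4 and 5 limit all representations of a given dimension.

**Optimality of linear maps for Gaussian data:** The shrunken-prototype rule is the known PLDA classifier (Ioffe, 2006), and the computation behind Theorem 6 is standard. Chechik et al. (2005) show that noisy linear projections solve the Gaussian information bottleneck. Hadar et al. (2019) bound how well a correlation can be estimated from a limited number of bits. Both results constrain information. We constrain only the output dimension, and our embeddings may be lossless.

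**Lower bounds on embedding dimension:** Hatami et al. (2023) use the Borsuk–Ulam theorem to bound the dimension of error-free representations of large-margin halfspaces. Chornomaz et al. (2024) combine Borsuk–Ulam with convexity and allow errors up to about $1/d$. Their method is the closest to ours. Pairing centerpoints with a topological obstruction goes back to the center transversal theorem (Živaljević & Vrećica, 1990). Such arguments show that a hard point exists. We use the waist inequality to measure how close a random query is to the set of hard points, which yields the sharp exponent.

Kamath et al. (2020) study approximate dimension complexity. Arvanitakis et al. (2026) show that triplet accuracy can collapse when the dimension is too small, and Bangachev et al. (2026) relate dimension to margin in retrieval. To our knowledge, no earlier work determines the error exponent over arbitrary $d$-dimensional embeddings or its dependence on the shot number. The coupling in Theorem 5 is a Gaussian analogue of the reduction from indexing in Jayram et al. (2008).

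## 6 Conclusion and future work

For Gaussian classes with Gaussian means, the quantity $E(d,k)$ governs the best $k$-shot accuracy available in $d$ dimensions, and linear discriminant directions attain its rate among all measurable embeddings.

Several cases remain open. Our bounds do not determine the exponent when $1\ll E\lesssim\log d$, where the constant in the centerpoint theorem dominates. For plain ProtoNets a factor $1+1/(2k)$ remains in the exponent. We have not treated non-Gaussian class means, or a growing number of classes at fixed accuracy.

## References

- A. Akopyan and R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350, 2018.
- D. Arvanitakis, V. Chatziafratis, and Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.
- K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
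- T. Cao, M. T. Law, and S. Fidler. A theoretical analysis of the number of shots in few-shot learning. *ICLR*, 2020.
- G. Chechik, A. Globerson, N. Tishby, and Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 6, 2005.
- B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
- M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 13:178–215, 2003.
- U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- H. Hatami, K. Hosseini, and X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. *STOC*, 2023.
- M. Hou and I. Sato. A closer look at prototype classifier for few-shot image classification. *NeurIPS*, 2022.
- S. Ioffe. Probabilistic linear discriminant analysis. *ECCV*, 2006.
- T. S. Jayram, R. Kumar, and D. Sivakumar. The one-way communication complexity of Hamming distance. *Theory of Computing*, 4, 2008.
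- P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- R. Rado. A theorem on general measure. *J. London Math. Soc.*, 21:291–300, 1946.
- J. Snell, K. Swersky, and R. Zemel. Prototypical networks for few-shot learning. *NIPS*, 2017.
- B. Sorscher, S. Ganguli, and H. Sompolinsky. Neural representational geometry underlies few-shot concept learning. *PNAS*, 119(43), 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24, 1996.
- R. Živaljević and S. Vrećica. An extension of the ham sandwich theorem. *Bull. London Math. Soc.*, 22, 1990.

## A Appendix

### A.1 Derivation details

**Proof of Lemma 1.** The deviations of a Gaussian sample from its mean are independent of that mean, and here they do not involve the class mean. Hence $\xi_a,\xi_b$ are i.i.d. and independent of $(\bar a,\bar b,x)$. The vectors $\bar a,\bar b$ are i.i.d. $\mathcal N(0,\Sigma+I/k)$. Thus $v$ and $s$ are independent, and $s\sim\mathcal N(0,I_D)$.

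Given $S$, coordinate $i$ of $\mu_a$ is normal with mean $\beta_i\bar a_i$ and variance $\lambda_i/(1+k\lambda_i)$, independently over $i$. Therefore $x_i=\beta_i\bar a_i+\sigma_ig_i$, with $g\sim\mathcal N(0,I_D)$ independent of $S$. Let $h=(\bar a-\bar b)/2$. The identity $\beta_i^2(\lambda_i+1/k)/2=\sigma_i^2\theta_i$ gives
$$\beta_ih_i=\sigma_i\sqrt{\theta_i}\,s_i,\qquad x_i=\beta_iv_i+\sigma_i\big(\sqrt{\theta_i}\,s_i+g_i\big).\tag{7}$$
Define
$$u_i=\frac{\sqrt{\theta_i}\,s_i+g_i}{\sqrt{1+\theta_i}},\qquad g_i'=\frac{s_i-\sqrt{\theta_i}\,g_i}{\sqrt{1+\theta_i}}.$$
This is an orthogonal transformation of $(s,g)$, so $u$ and $g'$ are independent standard normal vectors, independent of $(v,\xi)$. Solving for $s$ gives (2), and (7) expresses $x$ through $(u,v)$. ∎

**Proof of Lemma 2.** Let $K_u$ be the set of points that lie in no closed halfspace of $\nu_u$-measure less than $1/(m+2)$. It is an intersection of open halfspaces, hence convex. The symmetry assumption gives $K_{-u}=-K_u$.

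For each $u$, Proposition 1 provides a centerpoint $y_u$ of $\nu_u$. There is an open neighborhood $U_u$ of $u$ on which $\nu_{u'}$ is within $\frac1{m+1}-\frac1{m+2}$ of $\nu_u$ in total variation. Then $y_u\in K_{u'}$ for all $u'\in U_u$.

Take a locally finite continuous partition of unity $(\chi_j)$ with $\chi_j$ supported in some $U_{u_j}$, and put $\hat c(u)=\sum_j\chi_j(u)\,y_{u_j}$. This map is continuous, and $\hat c(u)\in K_u$ by convexity. Since also $-\hat c(-u)\in K_u$, the odd continuous map $c(u)=\frac12(\hat c(u)-\hat c(-u))$ satisfies $c(u)\in K_u$. ∎

**Proof of Lemma 3.** Denote the left side by $J_\theta(Z)$, and let $\tau=\theta_d$. Raising $\theta_i$ to $\tau$ for all $i>d$ can only decrease $J_\theta(Z)$ and leaves the right side unchanged. We may thus assume $\theta_i\ge\tau$ for all $i$, with equality for $i\ge d$.

Expanding the square gives
$$J_\theta(Z)=(2\pi)^{-D/2}\int\sup_{z\in Z}\exp\Big(\sum_{i=1}^D\big[-\tfrac12(1+\theta_i)u_i^2+\theta_iu_iz_i-\tfrac12\theta_iz_i^2\big]\Big)\,du.$$
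Substitute $g_i=\sqrt{1+\theta_i}\,u_i$ and $y=A_\theta z$, where $A_\theta=\mathrm{diag}(\theta_i/\sqrt{1+\theta_i})$. This yields
$$J_\theta(Z)=G_\theta(A_\theta Z)\prod_{i=1}^D(1+\theta_i)^{-1/2},\tag{8}$$
where
$$G_\theta(V)=\mathbb E_{g\sim\mathcal N(0,I_D)}\sup_{y\in V}\exp\Big(\langle g,y\rangle-\frac12\sum_{i=1}^D\Big(1+\frac1{\theta_i}\Big)y_i^2\Big).$$
The substitution resembles the Gaussian representation of the Wills functional (Vitale, 1996). Its use here is that, for a fixed set $V$, the quantity $G_\theta(V)$ is nondecreasing in each $\theta_i$.

Write $\boldsymbol\tau=(\tau,\dots,\tau)$ and $Z'=A_{\boldsymbol\tau}^{-1}A_\theta Z$. As an invertible linear image of $Z$, the set $Z'$ is again the zero set of an odd continuous map into $\mathbb R^d$. By Proposition 2,
$$J_{\boldsymbol\tau}(Z')\ge\mathbb E\,e^{-\tau(u_1^2+\dots+u_d^2)/2}=(1+\tau)^{-d/2}.$$
Monotonicity, followed by (8) for $\boldsymbol\tau$ and $Z'$, now gives
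$$G_\theta(A_\theta Z)\ge G_{\boldsymbol\tau}(A_{\boldsymbol\tau}Z')=(1+\tau)^{D/2}J_{\boldsymbol\tau}(Z')\ge(1+\tau)^{(D-d)/2}.$$
In (8), this cancels exactly the factors with $i>d$. ∎

**Proof of Theorem 6.** Both classifiers treat the classes symmetrically, so we may assume the query comes from $a$. For shrunken prototypes, (7) gives
$$\alpha=\sum_{i\le d}\frac{(x_i-\beta_i\bar b_i)^2-(x_i-\beta_i\bar a_i)^2}{\sigma_i^2}=4\sum_{i\le d}\frac{\beta_ih_i(x_i-\beta_iv_i)}{\sigma_i^2}=4\sum_{i\le d}\sqrt{\theta_i}\,s_i\big(\sqrt{\theta_i}\,s_i+g_i\big).$$
The middle expression shows that the head is linear. Given $s$, we have $\alpha/4\sim\mathcal N(W,W)$ with $W=\sum_{i\le d}\theta_is_i^2$. The error is therefore
$$\mathbb E\,\Phi(-\sqrt W)\le\tfrac12\mathbb E e^{-W/2}=\tfrac12e^{-E}.$$

For plain prototypes, $\alpha=4\sum_{i\le d}\beta_ih_i(x_i-v_i)/\tilde\sigma_i^2$. By (7),
$$x_i-v_i=\beta_ih_i+\big(\sigma_ig_i-(1-\beta_i)v_i\big).$$
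The terms in parentheses are independent centered normal variables, independent of $s$. Their variances are $\sigma_i^2+(1-\beta_i)^2(\lambda_i+1/k)/2=\tilde\sigma_i^2$. The same computation gives error $\mathbb E\,\Phi(-\sqrt{\tilde W})$, where $\tilde W=\sum_{i\le d}\tilde\theta_is_i^2$ and
$$\tilde\theta_i=\theta_i\frac{\sigma_i^2}{\tilde\sigma_i^2}=\theta_i\Big(1+\frac1{2k(1+(k+1)\lambda_i)}\Big)^{-1}\ge\frac{2k}{2k+1}\theta_i.$$
By concavity, $\log(1+\tilde\theta_i)\ge\frac{2k}{2k+1}\log(1+\theta_i)$, which proves the second error bound.

Finally, $\mathbb E\tilde W\ge\frac23\sum_{i\le d}\theta_i\ge\frac43E$ and $\mathbb E\tilde W^2\le3(\mathbb E\tilde W)^2$. The Paley–Zygmund inequality gives $\Pr(\tilde W\ge2E/3)\ge1/12$. The accuracy thus exceeds $\frac12$ by at least $\frac1{12}\big(\Phi(\sqrt{2E/3})-\frac12\big)\ge c_0\min\{1,\sqrt E\}$. ∎

### A.2 Extension to $N$ classes

An $N$-way classifier of dimension $d$ gives each class a score that is affine in $\phi(x)$, with coefficients depending on all support sets. It predicts the highest score and breaks ties uniformly. Let $\varepsilon^{(N)}_{\rm lin}$ be the infimum of its error. Then
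$$\frac2N\,\varepsilon_{\rm lin}\ \le\ \varepsilon^{(N)}_{\rm lin}\ \le\ \frac{N-1}2\,e^{-E}.$$

For the upper bound, use shrunken prototypes and a union bound over the wrong classes. For the lower bound, condition on the query belonging to one of the first two classes, an event of probability $2/N$. The other support sets are then independent of the query and of the first two support sets, so we may fix them. Comparing the first two scores defines a binary $d$-dimensional classifier, which is correct at least as often as the $N$-way classifier.

The same argument applies to ProtoNets, with $\frac{2k}{2k+1}E$ in the upper bound. Hence the exponent bounds of Corollary 7 hold for $N$ classes up to an additive $\log N$, and Corollary 8(i) holds unchanged for every fixed $N$.
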